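# The Ambient Dimension Returns in Deep Nonparametric Regression: Sharp Rates under Anisotropic Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen, Wang, Liao and Zhao (2023) analyze deep ReLU regression of $\beta$-Hölder functions under a Gaussian design $N(0,\Sigma)$ in $\mathbb R^d$. They argue that fast eigenvalue decay removes the curse of the ambient dimension at moderate sample sizes. We determine how far their bounds can be improved, and find that the answer depends on the eigenvectors of $\Sigma$. For diagonal $\Sigma$, we obtain the minimax risk for every $\beta>0$ under exponential and polynomial decay, up to constants free of $d$ and the sample size. For $\beta\ge1$, we also obtain it when the eigenvectors are Haar wavelets, and we show that no eigenbasis is harder when $\beta$ is an integer. Least squares over four-layer ReLU networks attains these rates. In particular, let the eigenvalues decay like $i^{-2\omega}$ with $\omega>1$, and let $\beta$ be any positive integer. A fixed small error then takes $O(1)$ samples for diagonal $\Sigma$, but $\exp(\Theta(d^{1/(2\omega+1)}))$ samples for wavelet or cosine eigenvectors. A random eigenbasis is nearly as hard.

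## 1 Introduction

Neural networks are routinely trained on images and signals with many thousands of coordinates. Classical theory does not explain their success, since the optimal squared error for estimating a $\beta$-Hölder function of $d$ variables from $n$ samples is of order $n^{-2\beta/(2\beta+d)}$ (Stone, 1982).

A common explanation is that data have low-dimensional structure. Networks adapt to manifolds (Chen et al., 2022; Jiao et al., 2023) and to sets of small Minkowski dimension (Nakada and Imaizumi, 2020; Nagler and Langer, 2026). Zhang et al. (2023) extend this theory to distributions with full support through an *effective Minkowski dimension*, which grows with $n$.

Their main example is the design $N(0,Q\,\mathrm{diag}(\lambda_i^2)Q^\top)$ with an arbitrary orthogonal matrix $Q$. For $\lambda_i\lesssim e^{-\theta i}$, their risk bound is $\exp(-(2\beta-o(1))\sqrt{\theta\log n})$. For $\lambda_i\lesssim i^{-\omega}$, it has the form $n^{-2\beta/(2\beta+n^{c})}\log n$, which does not tend to zero. Both bounds suppress polynomial factors in $d$, and neither comes with a lower bound.

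We find sharp rates in this model, jointly in $n$ and $d$. Write $m=\lfloor\beta\rfloor$ and $\gamma=\beta-m$. For moderate sample sizes, the minimax risk has the following order, capped at one.

| Eigenvectors | $\lambda_i\propto e^{-\theta i}$ | $\lambda_i\propto i^{-\omega}$ |
|---|---|---|
| Coordinate basis, $\beta>0$ | $e^{-2\beta\sqrt{2\theta\log n}}(\log n)^{-\gamma}$ | $(\log n)^{-2\beta\omega-2\gamma}$ |
| Wavelet basis, $\beta\ge1$ | $d^{m-\gamma}e^{-2\beta\sqrt{2\theta\log n}}(\log n)^{-\beta/2}$ | $d^{m-\gamma}(\log n)^{-\beta(2\omega+1)}$ |

For integer $\beta$, the second row is also the worst case over all $Q$. Under exponential decay, the exponent of Zhang et al. (2023) can therefore be improved by a factor $\sqrt2$ and by no more. Under polynomial decay, the risk decreases only logarithmically in $n$, so a polynomial factor in $d$ costs $\exp(d^{\Theta(1)})$ samples. This is consistent with their formal bounds, but it shows that eigenvalue decay alone does not remove the curse of dimensionality.

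Our analysis has two main ingredients. The first is a dimension-free approximation inequality for functions that are Hölder in the $\ell_\infty$ norm. The second is a family of smooth bumps that occupy a constant fraction of the design's mass in every dimension. Standard product bumps occupy an exponentially small fraction, which is too little for these rates.

Section 2 gives the background. Section 3 states upper and lower bounds for general Gaussian designs, and Section 4 derives the rates above. Section 5 outlines the proofs, and Section 6 concludes. Complete proofs are in the appendices.

**Notations.** We write $\|U\|_{t\to t}$ for the operator norm of a matrix on $\ell_t$. Thus $\|U\|_{1\to1}$ and $\|U\|_{\infty\to\infty}$ are its largest absolute column and row sums. For $I=(i_1,\dots,i_k)\in[d]^k$, let $\partial_I=\partial_{i_1}\cdots\partial_{i_k}$. Positive constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters $\beta,\sigma,q,\mu,\theta,\rho,\omega$. They never depend on $n$, $d$, $p$ or $Q$.

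## 2 Background

We observe $n$ independent pairs with
$$y_i=f^*(x_i)+\xi_i,\qquad x_i\sim P=N(0,\Sigma),\qquad \xi_i\sim N(0,\sigma^2),$$
where $\Sigma$ is positive definite, $\sigma>0$, and the noise is independent of the design. The least squares estimator over a class $\mathcal F$ is
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{i=1}^n(f(x_i)-y_i)^2.\tag{1}$$

Slow rates for covariates with decaying spectra are familiar in functional regression (Mas, 2012; Meister, 2016). The closest recent results concern operator learning. For Lipschitz maps and exponential decay, Adcock, Maier and Parhi (2025) obtain the rate $\exp(-\Theta(\sqrt{\log n}))$. Liu (2026) obtains sharp rates for Lipschitz operators under product measures. Polynomial expansions are also used by Bizeul and Klartag (2025) for Lipschitz functions, and by Adcock, Griebel and Maier (2026) for Gaussian Sobolev classes.

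These recent works measure smoothness through Hilbert norms, for which rotating the design changes nothing. The class of Zhang et al. (2023) is defined through coordinates and is not rotation invariant.

**Definition 1 (Hölder Space).** Let $\beta=m+\gamma>0$ with $m=\lfloor\beta\rfloor$ and $\gamma\in[0,1)$. The class $\mathcal H(\beta)$ consists of all $f\in C^m(\mathbb R^d)$ with
$$\max_{|\alpha|\le m}\|\partial^\alpha f\|_\infty+\max_{|\alpha|=m}\sup_{x\ne x'}\frac{|\partial^\alpha f(x)-\partial^\alpha f(x')|}{\|x-x'\|_\infty^{\gamma}}\le1.$$

Zhang et al. (2023) take the first maximum over $|\alpha|<m$. For $m\ge1$, the mean value theorem shows that this changes the norm by at most an absolute factor. For $m=0$, their analysis also uses $\|f\|_\infty\le1$.

**Definition 2 (Network Class).** The class $\mathcal F(L,B,K)$ consists of the ReLU networks $f$ with $L$ affine layers, at most $K$ nonzero parameters, all parameters in $[-B,B]$, and $\|f\|_\infty\le1$.

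Our object of study is the minimax risk
$$\mathcal R_n(\Sigma)=\inf_{\hat f}\sup_{f^*\in\mathcal H(\beta)}\mathbb E\|\hat f-f^*\|_{L^2(P)}^2,$$
where the infimum is over all estimators, including those that know $\Sigma$.

## 3 Approximation and Generalization Theory

We describe the design as a linear image of a Gaussian vector with independent coordinates.

**Assumption 1.** We have $\Sigma=U\,\mathrm{diag}(a_1^2,\dots,a_d^2)U^\top$ with $U$ invertible and $a_i>0$. For some $q\in(0,2)$ and $p\ge1$,
$$\sum_{i=1}^d\min(1,a_i)^q\le p.$$
Each row of $U^{-1}$ has at most $s$ nonzero entries. We set $V=\prod_i\max(1,a_i)$.

The basic choice is $U=rQ$ and $a_i=\lambda_i/r$. Then $p$ acts as the number of directions visible at resolution $r$, and $V$ acts as a covering number.

**Theorem 1 (Approximation).** Suppose Assumption 1 holds. Let $\epsilon$ be the quantity (a) below. If $\beta\ge1$, it may also be (b) or (c):
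$$\text{(a) }\ \|U\|_{1\to1}^m\Big(\frac{\|U\|_{\infty\to\infty}}{p}\Big)^{\gamma},\qquad\text{(b) }\ \Big(\frac dp\Big)^{m/2}\|U\|_{2\to2}^m,\qquad\text{(c) }\ d^{(m-\gamma)/2}\|U\|_{2\to2}^\beta.$$
For $\delta\in(0,1)$, let
$$K\ge sV\Big(\frac{e^p(1+\|U\|_{1\to1})}{\delta}\Big)^{C},\qquad B\ge K^C+\|U^{-1}\|_{2\to2}.$$
Then every $f^*\in\mathcal H(\beta)$ satisfies
$$\inf_{f\in\mathcal F(4,B,K)}\|f-f^*\|_{L^2(P)}\le C\epsilon+\delta.$$

Two features of this bound matter later.

**Gain over Covering.** For $U=rI$, bound (a) equals $r^\beta p^{-\gamma}$. Taylor expansion on cubes of side $r$ gives $r^\beta$ multiplied by a nonnegative power of the dimension. Here the effective dimension reduces the error.

**Constant Depth.** The approximant is a sum of indicators of boxes with many different aspect ratios. Four layers suffice for every $\beta$ and $d$, compared with $O(d)$ layers in Zhang et al. (2023).

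**Theorem 2 (Generalization error).** In the setting of Theorem 1, the estimator (1) over $\mathcal F(4,B,K)$ satisfies
$$\mathbb E\|\hat f-f^*\|_{L^2(P)}^2\lesssim\epsilon^2+\delta^2+\frac Kn\log\big(ndBK(1+\operatorname{tr}\Sigma)\big).$$

The matching lower bound is stated in terms of the volume of a set of linear functionals.

**Theorem 3 (Minimax lower bound).** Let $\mathcal C\subset\mathbb R^d$ be a compact convex set, symmetric about the origin, whose span has dimension $p\ge1$. Put $A_t=\max_{w\in\mathcal C}\|w\|_t$. If
$$\operatorname{vol}_p(\Sigma^{1/2}\mathcal C)\ge e^{7p}\,n/\sigma^2,$$
then
$$\mathcal R_n(\Sigma)\gtrsim\min\{1,\ A_\infty^{-2m}A_1^{-2\gamma}\}.$$

For $\beta\ge1$, this bound is largest when the vectors in $\mathcal C$ are spread over many coordinates. This is how the eigenvectors enter.

## 4 Application to Gaussian Random Design

Let $\Sigma=Q\,\mathrm{diag}(\lambda_1^2,\dots,\lambda_d^2)Q^\top$, where $Q$ is orthogonal with columns $Q_i$. We consider the two spectra of Zhang et al. (2023), and attach to each a dimension $p_n$ and a resolution $r_n$.

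**Assumption 2 (Exponential decay).** We have $\lambda_i=\mu e^{-\theta i}$ with $\mu,\theta>0$. Set $p_n=\sqrt{2\log n/\theta}$ and $r_n=e^{-\theta p_n}$.

**Assumption 3 (Polynomial decay).** We have $\lambda_i=\rho i^{-\omega}$ with $\rho>0$ and $\omega>1$. Set $p_n=\log n$ and $r_n=p_n^{-\omega}$.

Our upper bounds only require $\lambda_i$ to be at most these values. We call the sample size *moderate* if $n\ge C$ and $2p_n\le d$.

**Theorem 4 (Coordinate eigenvectors).** Suppose Assumption 2 or 3 holds, $n$ is moderate, and $Q=I$. For every $\beta>0$,
$$\mathcal R_n(\Sigma)\asymp r_n^{2\beta}\,p_n^{-2\gamma}.$$
The rate is attained by (1) over a class $\mathcal F(4,B,K)$ acting on the first $\min(d,n)$ coordinates.

Under polynomial decay, the exponent $2\beta\omega+2\gamma$ drops by $2$ whenever $\beta$ reaches an integer. This is possible because the balls $\mathcal H(\beta)$ are not nested uniformly in $d$.

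Next we define two other eigenbases. Let $d'$ be the largest power of two not exceeding $d$. In both bases, $Q_i=e_i$ for $i>d'$, the other vectors are supported on $[d']$, and $Q_1$ is constant on $[d']$.

- In the *wavelet basis*, the vectors $Q_i$ with $2^l<i\le2^{l+1}\le d'$ are supported on the $2^l$ consecutive blocks of length $d'2^{-l}$. Each equals $\sqrt{2^l/d'}$ on the first half of its block and $-\sqrt{2^l/d'}$ on the second half.
- In the *cosine basis*, $Q_i(j)=\sqrt{2/d'}\cos\big(\pi(i-1)(j-\frac12)/d'\big)$ for $2\le i\le d'$ and $j\le d'$.

**Theorem 5 (General eigenvectors).** Suppose Assumption 2 or 3 holds, $n$ is moderate, and $\beta\ge1$. Put
$$\psi_n=d^{\,m-\gamma}\big(r_n^2/p_n\big)^{\beta}.$$

1. For the wavelet basis, $\mathcal R_n(\Sigma)\asymp\min(1,\psi_n)$. The lower bound also holds for the cosine basis.
2. For every $Q$, we have $\mathcal R_n(\Sigma)\lesssim\min(1,\psi_n)$ if $\beta$ is an integer, and $\mathcal R_n(\Sigma)\lesssim\min(1,p_n^\beta\psi_n)$ otherwise.
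3. If $Q$ is uniformly distributed on the orthogonal group, then $\mathcal R_n(\Sigma)\gtrsim\min\big(1,\psi_n/(\log d)^{2m}\big)$ with probability at least $1-1/d$.

The upper bounds are attained by (1) over classes $\mathcal F(4,B,K)$. In part 2, the class does not depend on $Q$.

The ellipsoid through which Zhang et al. (2023) compute their effective dimension is the same for all $Q$, up to rotation. The sample complexities nevertheless differ greatly.

**Corollary 1 (Curse of the ambient dimension).** Suppose Assumption 3 holds and $\beta\ge1$. Fix a sufficiently small $\epsilon>0$, and let $n^*$ be the least $n$ with $\mathcal R_n(\Sigma)\le\epsilon^2$. As $d\to\infty$, we have $n^*=O(1)$ for $Q=I$, while for the wavelet basis
$$n^*=\exp\big(\Theta(d^{\kappa})\big),\qquad\kappa=\frac{m-\gamma}{\beta(2\omega+1)}.$$
For integer $\beta$, the latter estimate also holds for the cosine basis and for the worst $Q$. The constants here may depend on $\epsilon$.

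For integer $\beta$, we have $\kappa=1/(2\omega+1)$. No number of bounded partial derivatives reduces this exponent.

## 5 Proof Sketch

### 5.1 Proof Sketch of Theorem 1

Put $g(y)=f^*(Uy)$, and let $\|\cdot\|$ be the $L^2$ norm under $N(0,\mathrm{diag}(a_i^2))$. The orthonormal Hermite polynomials $h_\alpha$ of this measure satisfy $\partial_ih_\alpha=(\sqrt{\alpha_i}/a_i)h_{\alpha-e_i}$. Define
$$\Omega(\alpha)=\sum_{i=1}^d\log(1+\alpha_i/a_i^2).$$
For $u=\sum_\alpha c_\alpha h_\alpha$, write $u_{>T}=\sum_{\Omega(\alpha)>T}c_\alpha h_\alpha$. Because of the logarithm, the retained terms may have very high frequency in a few coordinates.

**Step 1. Hölder continuity.** The following inequality produces the factor $p^{-\gamma}$.

**Lemma 1.** Let $u$ be bounded, with $|u(y)-u(y')|\le H\|y-y'\|_\infty^\gamma$ for all $y\ne y'$ and some $\gamma\in[0,1]$. Then $\|u_{>T}\|\le161\,HT^{-\gamma}$ for all $T>0$.

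Its proof applies the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986) to $u|u|$. Passing to $u|u|$ is the Mazur map device familiar from Cheeger inequalities. Ivanisvili, Vershynin and Xie (2024) study related inequalities in the uniform norm on the hypercube.

**Step 2. Higher derivatives.** Put $v_i=\min(1,a_i)^q$ and $v_I=v_{i_1}\cdots v_{i_k}$. The next lemma is a weighted form of the usual Hermite estimate for Sobolev functions.

**Lemma 2.** Let $k\ge1$ and $T\ge2k$, and let $u\in C^k$ have bounded derivatives up to order $k$. With $C_q=2/(2-q)$,
$$\|u_{>T}\|^2\le\Big(\frac{2C_q}{T}\Big)^k\sum_{I\in[d]^k}v_I\|(\partial_Iu)_{>T/2}\|^2+2p\,e^{-T/(2kC_q)}\max_i\|\partial_iu\|^2.$$

**Step 3. From polynomials to boxes.** The number of retained Hermite polynomials can be of order $V^2$, which would lose the factor $\sqrt2$ in the exponent. We replace them by a sparse grid of boxes, in the spirit of Bungartz and Griebel (2004).

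**Lemma 3.** Let $|g|\le1$ and $T\ge p$. There are $N\le e^{CT}V$ boxes $R_t$ and coefficients $|b_t|\le e^{CT}$ with
$$\Big\|g-\sum_{t=1}^Nb_t\mathbf 1_{R_t}\Big\|\le\|g_{>T}\|+2e^{-T}.$$
Each box restricts at most $CT$ coordinates, all with $a_i\ge e^{-CT}$, to subintervals of $[-CTV,CTV]$.

**Step 4. Construction of the network.** Two hidden layers compute the box indicators, and a third clips their sum. Appendix A gives the details.

### 5.2 Proof Sketch of Theorem 2

We combine Theorem 1 with a standard oracle inequality and parameter count, as in Schmidt-Hieber (2020). Appendix B gives a short proof that allows unbounded inputs.

### 5.3 Proof Sketch of Theorem 3

We build a bump from the logarithmic Laplace transform of the uniform measure on $\mathcal C$. Its level sets are comparable to multiples of the polar body, a fact used by Klartag and Milman (2012). We place translates at Poisson points and combine them by a softmax. The softmax bounds all derivatives however much the bumps overlap, so no packing is needed. Assouad's argument (Tsybakov, 2009) finishes the proof in Appendix C.

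For Theorem 5, the set $\mathcal C$ consists of vectors that are constant on blocks. Sums over blocks of coordinates also drive the intractability result of Novak and Woźniakowski (2009) for uniform approximation on the cube.

## 6 Discussion and Conclusion

We have found sharp rates for the Gaussian model of Zhang et al. (2023), and their least squares estimator attains these rates once its architecture is retuned. The eigenvalues determine the resolution $r_n$ and the number $p_n$ of relevant directions. The eigenvectors determine how fast a function with bounded partial derivatives can vary along those directions. The hard examples include wavelet and cosine bases, which are standard models for signals and images. For $\beta\ge1$, a guarantee free of $d$ therefore needs an assumption on the eigenvectors or a different smoothness class.

Some questions remain open. For noninteger $\beta>1$, we determine the worst case over $Q$ only within a factor $p_n^\beta$, although the power of $d$ is exact. Our bound for random $Q$ loses a power of $\log d$. We also do not treat the transition to the classical rate when $2p_n>d$.

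## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

Write $\mathrm{Lip}(u)$ for the Lipschitz constant of $u$ in $\ell_\infty$, so that $\|\nabla u\|_1\le\mathrm{Lip}(u)$ almost everywhere. We regard $\Omega$ as the operator that multiplies $h_\alpha$ by $\Omega(\alpha)$.

**Step 1. An energy bound.** We show that every bounded Lipschitz $u$ satisfies
$$\langle u,\Omega u\rangle\le4\,\|u\|\,\mathrm{Lip}(u).\tag{2}$$

Let $P_t^i$ be the Ornstein–Uhlenbeck operator that multiplies $h_\alpha$ by $e^{-t\alpha_i/a_i^2}$. Define $\vartheta\in[0,\pi/2)$ by $\cos\vartheta=e^{-t/a_i^2}$. Since $\cos\vartheta\le e^{-\vartheta^2/2}$, we have $\vartheta\le\sqrt{2t}/a_i$.

Let $Y,Y'$ be independent with law $N(0,\mathrm{diag}(a_j^2))$. Obtain $Y^\phi$ from $Y$ by replacing $Y_i$ with $Y_i\cos\phi+Y_i'\sin\phi$. Then $Y^\phi$ has the law of $Y$. The derivative of its $i$-th coordinate in $\phi$ is $N(0,a_i^2)$ and is independent of $Y^\phi$.

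Put $w=u|u|$. Mehler's formula and the inequality $(x-x')^2\le2\big|x|x|-x'|x'|\big|$ give
$$\begin{aligned}\langle u,(I-P_t^i)u\rangle&=\tfrac12\mathbb E\big(u(Y^\vartheta)-u(Y)\big)^2\le\mathbb E|w(Y^\vartheta)-w(Y)|\\&\le\vartheta a_i\sqrt{2/\pi}\;\mathbb E|\partial_iw(Y)|\le4\sqrt{t/\pi}\;\mathbb E|u\,\partial_iu|.\end{aligned}$$
Integrate against $t^{-1}e^{-t}dt$, using $\log(1+x)=\int_0^\infty(1-e^{-tx})t^{-1}e^{-t}dt$, and sum over $i$. This yields $\langle u,\Omega u\rangle\le4\,\mathbb E\big[|u|\,\|\nabla u\|_1\big]$, and (2) follows.

**Step 2. Lipschitz functions.** Let $u=\sum c_\alpha h_\alpha$ be bounded with $\mathrm{Lip}(u)\le1$, and set $M=\sup_{T>0}T\|u_{>T}\|$. Since $\Omega(\alpha)^2\le d\sum_i\alpha_i/a_i^2$, we have $M^2\le d\,\mathbb E\|\nabla u\|_2^2<\infty$.

If the $\tau_i$ are independent Gamma variables with shape $1/T$ and unit scale, then $e^{-\Omega/T}=\mathbb E\prod_iP^i_{\tau_i}$. By Mehler's formula, this operator does not increase Lipschitz constants. Hence $\tilde u=(I-e^{-\Omega/T})^2u$ is bounded and has $\mathrm{Lip}(\tilde u)\le4$. Moreover,
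$$\|\tilde u\|^2\le\sum_\alpha c_\alpha^2\min\{1,\Omega(\alpha)/T\}^4=\int_0^T\frac{4t^3}{T^4}\|u_{>t}\|^2dt\le\frac{2M^2}{T^2}.$$
Since $(1-e^{-1})^4>1/7$, inequality (2) gives
$$\tfrac17T\|u_{>T}\|^2\le\langle\tilde u,\Omega\tilde u\rangle\le16\sqrt2\,M/T.$$
Multiplying by $7T$ and taking the supremum over $T$ gives $M^2\le160M$. Thus $M\le160$.

**Step 3. Hölder functions.** Let $u_1(y)=\inf_{y'}\{u(y')+HT^{1-\gamma}\|y-y'\|_\infty\}$. Then $\mathrm{Lip}(u_1)\le HT^{1-\gamma}$ and
$$0\le u-u_1\le H\sup_{t>0}(t^\gamma-T^{1-\gamma}t)\le HT^{-\gamma}.$$
Applying Step 2 to $u_1$ proves the lemma. ∎

### A.2 Proof of Lemma 2

For integers $\alpha_i\ge0$, we have
$$\log(1+\alpha_i/a_i^2)\le C_qv_i\alpha_i/a_i^2.\tag{3}$$
This is clear when $a_i\ge1$. When $a_i<1$, use $\log(1+\alpha_ix)\le\alpha_i\log(1+x)\le\alpha_iC_qx^{1/C_q}$ with $x=a_i^{-2}$.

Let $\mathcal A=\{i:\log(1+a_i^{-2})\le T/(2k)\}$, and let $E$ be the projection onto the $h_\alpha$ with $\alpha$ supported in $\mathcal A$. For $i\notin\mathcal A$, we have $a_i^2\le2e^{-T/(2k)}<1$, so $a_i^2\le2e^{-T/(2kC_q)}v_i$. Therefore
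$$\|u-Eu\|^2\le\sum_{i\notin\mathcal A}a_i^2\|\partial_iu\|^2\le2p\,e^{-T/(2kC_q)}\max_i\|\partial_iu\|^2.$$

Now let $\alpha$ be supported in $\mathcal A$, with $\Omega(\alpha)>t\ge T/2$. By (3), $1\le(2C_q/T)\sum_iv_i\alpha_i/a_i^2$. By concavity, $\Omega(\alpha-e_i)>t-T/(2k)$ whenever $\alpha_i\ge1$. Parseval's identity gives
$$\|Eu_{>t}\|^2\le\frac{2C_q}{T}\sum_iv_i\|E(\partial_iu)_{>t-T/(2k)}\|^2.$$
Apply this $k$ times, starting from $t=T$, and add the bound on $\|u-Eu\|^2$. ∎

### A.3 Proof of Lemma 3

**Step 1. One coordinate.** For $l\ge0$, let $\mathcal I_{i,l}$ be the partition of $\mathbb R$ into dyadic intervals of length $2^{-l}$ if $2^{-l}\le a_i$, and the trivial partition otherwise. Let $E_{i,l}$ be the conditional expectation on this partition under $N(0,a_i^2)$. Then
$$\|u-E_{i,l}u\|\le2^{-l}\|u'\|.$$
For the trivial partition, this is the Gaussian Poincaré inequality. On an interval, compare $u(y)$ with $u(y_0)$, where $y_0$ is the point of its closure nearest zero. Then use Cauchy–Schwarz and the monotonicity of the density between $y_0$ and $y$.

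The operators $D_{i,0}=E_{i,0}$ and $D_{i,l}=E_{i,l}-E_{i,l-1}$ are mutually orthogonal projections that sum to the identity. The preceding inequality gives
$$\sum_{l\ge0}2^l\|D_{i,l}u\|^2\le\|u\|^2+4\|u'\|^2.$$

**Step 2. Tensor products.** For $\ell\in\mathbb N_0^d$, put $D_\ell=\bigotimes_iD_{i,\ell_i}$ and $|\ell|=\sum_i\ell_i$. The function $u=g-g_{>T}=\sum c_\alpha h_\alpha$ is a polynomial with $\|u\|\le1$. Inequalities between positive semidefinite forms pass to tensor products, so
$$\sum_\ell2^{|\ell|}\|D_\ell u\|^2\le\sum_\alpha c_\alpha^2\prod_i(1+4\alpha_i/a_i^2)\le e^{4T}.$$
Let $J=\lceil9T\rceil$ and $\Pi=\sum_{|\ell|\le J}D_\ell$. Then $\|u-\Pi u\|^2\le2^{-J}e^{4T}\le e^{-2T}$. Hence
$$\|g-\Pi g\|\le\|g_{>T}\|+e^{-T}.$$

**Step 3. Counting.** If $D_\ell\ne0$, then every $i$ has $\ell_i=0$ or $2^{-\ell_i}\le a_i$. Weighting each $\ell$ by $4^{J-|\ell|}$, we see that the number of such $\ell$ with $|\ell|\le J$ is at most
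$$4^J\prod_i\big(1+\tfrac43\min(1,a_i)^2\big)\le4^Je^{2p}\le e^{CT}.$$

Fix one such $\ell$. The function $D_\ell g$ is bounded by $2^J$ and is constant on the cells of $\prod_i\mathcal I_{i,\ell_i}$. Let $\mathcal A$ be the set of coordinates with a nontrivial partition, and let $k=|\mathcal A|$. Each $i\in\mathcal A$ has $a_i\ge2^{-J}$, and has either $a_i\ge1$ or $\ell_i\ge1$. Thus $k\le p+J$.

Keep only the cells that meet $\{\sum_{i\in\mathcal A}|y_i|/a_i\le R\}$. By the exponential Markov inequality, the other cells have total probability at most $4^ke^{-R}$. If $R$ is a large enough multiple of $T$, discarding them for all $\ell$ changes $\Pi g$ by at most $e^{-T}$ in norm.

Viewed in $\mathbb R^{\mathcal A}$, the retained cells lie in $\{\sum_{i\in\mathcal A}|y_i|/a_i\le R+k\}$. This set has volume at most $V(2(R+k))^k/k!\le Ve^{2(R+k)}$, and each cell has volume at least $2^{-J}$. At most $e^{CT}V$ cells are therefore retained in total, and they have the stated properties. ∎

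### A.4 Bounding the approximation error

Let $T\ge\max(p,2m+2)$. We claim that in each case of Theorem 1,
$$\|g_{>T}\|\le C\epsilon+C\|U\|_{1\to1}\sqrt p\,e^{-cT}.\tag{4}$$
For $m\ge1$, we have $|\partial_ig|\le\|U\|_{1\to1}$, which controls the last term of Lemma 2.

**Case (a).** By the chain rule, each $\partial_Ig$ with $I\in[d]^m$ is $\gamma$-Hölder in $\ell_\infty$ with constant $\|U\|_{1\to1}^m\|U\|_{\infty\to\infty}^\gamma$. For $m=0$, apply Lemma 1. For $m\ge1$, apply Lemma 2 with $k=m$ and then Lemma 1, using $\sum_Iv_I\le p^m\le T^m$.

**Case (b).** Apply Lemma 2 with $k=m$, using $v_I\le1$ and
$$\sum_{I\in[d]^m}|\partial_Ig(y)|^2\le\|U\|_{2\to2}^{2m}\sum_{I\in[d]^m}|\partial_If^*(Uy)|^2\le\|U\|_{2\to2}^{2m}d^m.$$

**Case (c).** Write $\Delta_xf=f(\cdot+x)-f$. Integrating the derivatives of order $m$ gives
$$\|\Delta_{x_0}\cdots\Delta_{x_m}f^*\|_\infty\le\|x_0\|_\infty^\gamma\prod_{l=1}^m\|x_l\|_1.$$
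The left side is symmetric in $x_0,\dots,x_m$ and subadditive in each of them.

Let $R=\max_l\|x_l\|_2$. Sort the coordinates of each $x_l$ by decreasing magnitude, and let its $j$-th piece contain the ranks $2^j,\dots,2^{j+1}-1$. This piece has $\ell_\infty$ norm at most $2^{-j/2}R$ and $\ell_1$ norm at most $2^{j/2}R$. Expand over the pieces, and put a piece with the largest $j$ in position $0$. Since $m>\gamma$,
$$\|\Delta_{x_0}\cdots\Delta_{x_m}f^*\|_\infty\le CR^\beta\sum_{2^j\le d}2^{j(m-\gamma)/2}\le CR^\beta d^{(m-\gamma)/2}.$$
Consequently,
$$\|\Delta_{y_0}\cdots\Delta_{y_m}g\|_\infty\le C\epsilon\max_l\|y_l\|_2^\beta.\tag{5}$$

Let $G_0,\dots,G_m$ be independent standard Gaussian vectors. Put $Z_l=\mathrm{diag}(\sqrt{v_i/p})\,G_l$ and $Z=\sum_lZ_l$. Since $\mathbb E\|Z_l\|_2^2\le1$, every fixed moment of $\|Z_l\|_2$ is bounded by a constant. Define
$$g_j=\mathbb E\,g(\cdot+jZ),\qquad\bar g=\sum_{j=1}^{m+1}(-1)^{j+1}\binom{m+1}{j}g_j.$$
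Then $g-\bar g=\pm\mathbb E\Delta_Z^{m+1}g$, so (5) gives $\|g-\bar g\|_\infty\le C\epsilon$.

For $I=(i_0,\dots,i_m)$, Gaussian integration by parts gives
$$j^{m+1}\sqrt{\frac{v_I}{p^{m+1}}}\;\partial_Ig_j(y)=\mathbb E\Big[g(y+jZ)\prod_lG_{l,i_l}\Big]=\mathbb E\Big[\Delta_{jZ_0}\cdots\Delta_{jZ_m}g(y)\prod_lG_{l,i_l}\Big].$$
The second equality holds because every other term of the iterated difference is independent of some $G_l$. The products $\prod_lG_{l,i_l}$ are orthonormal. Bessel's inequality and (5) therefore give $\sum_Iv_I|\partial_I\bar g|^2\le Cp^{m+1}\epsilon^2$. Since $|\partial_i\bar g|\le C\|U\|_{1\to1}$, Lemma 2 applied to $\bar g$ with $k=m+1$ proves (4).

### A.5 Constructing the network

Take $T=C_0\big(p+\log((1+\|U\|_{1\to1})/\delta)\big)$ with $C_0$ large, and apply Lemma 3. With $y=U^{-1}x$, replace the indicator of a box $\{y_i\in[t_i,t_i')\text{ for }i\in\mathcal A\}$ by
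$$\mathrm{ReLU}\Big(1-\eta^{-1}\sum_{i\in\mathcal A}\big[\mathrm{ReLU}(t_i-y_i)+\mathrm{ReLU}(y_i-t_i')\big]\Big).$$
The two functions agree unless some restricted coordinate is within $\eta$ of an endpoint. This event has probability at most $e^{CT}\eta$. For $\eta=(e^TV)^{-C'}$ with $C'$ large, all replacements together add at most $e^{-T}$ to the error.

Clip the weighted sum by $u\mapsto\mathrm{ReLU}(u+1)-\mathrm{ReLU}(u-1)-1$. This cannot increase the error, since $|f^*|\le1$. The resulting network has four affine layers and at most $se^{CT}V$ nonzero parameters, each bounded by $(e^TV)^C+\|U^{-1}\|_{2\to2}$. By (4), its error is at most $\|g_{>T}\|+3e^{-T}\le C\epsilon+\delta$. ∎

The network uses only the $y_i$ with $a_i\ge e^{-CT}$. There are at most $pe^{2CT}$ of these, which is at most $K$ after enlarging the constant in Theorem 1.

## Appendix B. Proof of Theorem 2

**Step 1. Discretization.** After deleting neurons with no nonzero incoming parameter, each hidden layer has width at most $K$. The nonzero parameters can then be placed in at most $(CK(K+d))^K$ ways. If two networks use the same positions and their parameters differ by at most $h$, their outputs differ by at most $4h(2KB)^4(1+\|x\|_\infty)$. This follows by changing one layer at a time.

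Choose one member of $\mathcal F=\mathcal F(4,B,K)$ from each parameter cell of side $h$ that contains one. Since $\mathbb E\|x_1\|_\infty\le\sqrt{\operatorname{tr}\Sigma}$, a suitable $h$ gives a finite set $\mathcal F_0\subset\mathcal F$ and a function $\zeta$ with
$$\log|\mathcal F_0|\lesssim K\log\big(ndBK(1+\operatorname{tr}\Sigma)\big),\qquad\mathbb E\zeta(x_1)\le1/n,$$
such that every $f\in\mathcal F$ is pointwise within $\zeta$ of a member of $\mathcal F_0$.

**Step 2. Oracle inequality.** For $f\in\mathcal F$, put $u=f-f^*$ and $\ell_f=u(x)^2-2\xi u(x)$. Let $P_n$ denote the sample average, and let $t=1/(8+8\sigma^2)$. Since $u^2\le4$,
$$\mathbb Ee^{-t\ell_f}\le\mathbb Ee^{-3tu(x)^2/4}\le1-\tfrac t2\|u\|^2_{L^2(P)}\le e^{-t\|u\|_{L^2(P)}^2/2}.$$
Jensen's inequality gives
$$\mathbb E\max_{f\in\mathcal F_0}\Big(\tfrac12\|f-f^*\|_{L^2(P)}^2-P_n\ell_f\Big)\le\frac{\log|\mathcal F_0|}{tn}.$$
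Replacing $\mathcal F_0$ by $\mathcal F$ adds at most $C/n$. Finally, $\hat f$ minimizes $P_n\ell_f$, so $\mathbb EP_n\ell_{\hat f}\le\inf_{f\in\mathcal F}\|f-f^*\|^2_{L^2(P)}$. Theorem 1 completes the proof. ∎

## Appendix C. Proof of Theorem 3

Choose $W\in\mathbb R^{d\times p}$ whose range is the span of $\mathcal C$, with $W^\top\Sigma W=I$. Write $\mathcal C=W\mathcal C_0$. Then $\operatorname{vol}(\mathcal C_0)=\operatorname{vol}_p(\Sigma^{1/2}\mathcal C)$, and $Z=W^\top X\sim N(0,I_p)$ when $X\sim P$. Put $|z|_*=\max_{w\in\mathcal C_0}\langle w,z\rangle$.

**Step 1. One bump.** Let $S$ be uniform on $\mathcal C_0$, and define
$$\Psi(z)=\log\mathbb Ee^{\langle S,z\rangle},\qquad\varphi=e^{2p-\Psi}.$$
The function $\Psi$ is even and convex, with $\Psi(0)=0$. If $w^*$ attains $|z|_*$, then $\langle w,z\rangle\ge|z|_*/2$ on the subset $\frac34w^*+\frac14\mathcal C_0$ of $\mathcal C_0$. Hence $\Psi(z)\ge|z|_*/2-p\log4$.

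The Blaschke–Santaló inequality (Santaló, 1949) states that a symmetric convex body and its polar satisfy $\operatorname{vol}(\mathcal C_0)\operatorname{vol}(\mathcal C_0^\circ)\le\operatorname{vol}(B_2^p)^2$. The right side is at most $(2\pi e/p)^p$. Therefore
$$\int e^{-\Psi}\le8^p\,p!\,\operatorname{vol}(\mathcal C_0^\circ)\le(16\pi e)^p/\operatorname{vol}(\mathcal C_0).$$
Since the density of $Z$ is at most $(2\pi)^{-p/2}$, every $z\in\mathbb R^p$ satisfies
$$\mathbb E\varphi(Z-z)\le e^{7p}/\operatorname{vol}(\mathcal C_0)\le\sigma^2/n.\tag{6}$$

Let $D=\{\varphi\ge1\}$ and $b=\operatorname{vol}(D)$. By convexity, $\{\Psi\le2p+t\}\subset(1+\frac t{2p})D$ for $t\ge0$. Thus
$$\int\min(1,\varphi)=\int_0^\infty e^{-t}\operatorname{vol}\{\Psi\le2p+t\}\,dt\le2b,\qquad\text{so}\qquad\int_{D^c}\varphi\le b.$$

**Step 2. Placing the bumps.** Fix a bounded set $D_0$ with $\mathbb P(Z\in D_0)\ge1/2$. Let $z_1,\dots,z_N$ be a Poisson process of intensity $1/(2b)$ on a ball containing $D_0+D$. Set
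$$\pi_j(z)=\frac{\varphi(z-z_j)}{1+\sum_{k=1}^N\varphi(z-z_k)}.$$
Fix $z\in D_0$. With probability $\frac12e^{-1/2}$, exactly one center lies in $z+D$. The contribution of the centers outside $z+D$ to the sum is independent of this event and has mean at most $1/2$. It is therefore at most $1$ with probability at least $1/2$. Hence $\max_j\pi_j(z)\ge1/3$ with probability at least $1/7$.

By Fubini's theorem, we can fix the centers and disjoint sets $S_j\subset\mathbb R^d$ such that $\pi_j(W^\top x)\ge1/3$ on $S_j$ and $\sum_jP(S_j)\ge1/14$.

**Step 3. Smoothness.** For $\zeta\in\{\pm1\}^N$, let $G=\sum_j\zeta_j\pi_j$. We claim that
$$|D^kG(z)[u_1,\dots,u_k]|\le C_k\prod_{l=1}^k|u_l|_*,\tag{7}$$
where $C_k$ depends only on $k$.

For $k\ge1$, the derivatives of $\Psi$ obey such a bound, because they are joint cumulants of the bounded variables $\langle S,u_l\rangle$ under a tilted law. The same is then true of $\ell_j=\log\varphi(\cdot-z_j)$. Add an index $0$ with $\ell_0=\zeta_0=0$, and write $\langle\cdot\rangle$ for the average over $j$ with weights proportional to $e^{\ell_j}$. Then $G=\langle\zeta\rangle$, and
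$$\partial_u\langle h\rangle=\langle\partial_uh\rangle+\langle h\,\partial_u\ell\rangle-\langle h\rangle\langle\partial_u\ell\rangle.$$
Induction on $k$ proves (7).

Now $|W^\top e_i|_*\le A_\infty$ and $|W^\top u|_*\le A_1\|u\|_\infty$. So $F(x)=G(W^\top x)$ satisfies $|\partial^\alpha F|\le CA_\infty^{|\alpha|}$ for $|\alpha|\le m$. For $|\alpha|=m$,
$$|\partial^\alpha F(x)-\partial^\alpha F(x')|\le CA_\infty^m\min(1,A_1\|x-x'\|_\infty)\le CA_\infty^mA_1^\gamma\|x-x'\|_\infty^\gamma.$$
Let $\epsilon=\min(1,A_\infty^{-m}A_1^{-\gamma})$. Since $A_1\ge A_\infty$, we have $\epsilon A_\infty^k\le1$ for $0\le k\le m$. Hence $f_\zeta=c_0\epsilon F$ lies in $\mathcal H(\beta)$ for some $c_0\in(0,1/3]$ that depends only on $\beta$.

**Step 4. Testing.** Let $\zeta,\zeta'$ differ only in position $j$. Since $\pi_j^2\le\varphi(\cdot-z_j)$, inequality (6) bounds the Kullback–Leibler divergence between the two laws of the sample by
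$$\frac{n}{2\sigma^2}\cdot4c_0^2\epsilon^2\,\mathbb E\pi_j(Z)^2\le2c_0^2<\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

On $S_j$, the two regression functions differ by at least $2c_0\epsilon/3$. For any estimator, the average of its two risks restricted to $S_j$ is therefore at least $c_0^2\epsilon^2P(S_j)/18$. Averaging over $\zeta$ and summing over $j$ gives $\mathcal R_n(\Sigma)\ge c_0^2\epsilon^2/252$. ∎

## Appendix D. Proofs of Theorems 4 and 5

### D.1 Upper bounds

**Step 1. Spectral estimates.** Let $p\ge1$ be a real parameter, to be chosen in Step 3.

- Under Assumption 2, put $r=e^{-\theta p}$, $H=\theta p^2/2$ and $\omega=2$.
- Under Assumption 3, put $r=p^{-\omega}$ and $H=0$.

Fix $q\in(2/\omega,2)$, and define $t_i=\max\{(p/i)^{1/2},(i/p)^{\omega/2}\}\ge1$. Any positive sequence with $a_i\le t_i\lambda_i/r$ satisfies
$$\sum_i\min(1,a_i)^q\le Cp,\qquad\log V\le H+Cp.\tag{8}$$
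For $i>p$, this follows from $a_i\le C(p/i)^{\omega/2}$ and $\log\max(1,a_i)\le a_i^q/q$. For $i\le p$, it follows from $\sum_{i\le p}\log(p/i)\le p$ and $\sum_{i\le p}(p-i)\le p^2/2$. Thus Assumption 1 holds with $Cp$ in place of $p$.

**Step 2. Factorizations.** In each case, Theorem 1 applies with $\epsilon\lesssim\delta$ for the following $\delta$.

*Coordinate basis.* Take $U=rI$, $a_i=\lambda_i/r$ and $s=1$. Bound (a) gives $\delta=r^\beta p^{-\gamma}$.

*Arbitrary basis.* Take $U=rQ$, $a_i=\lambda_i/r$ and $s=d$. For integer $\beta$, bound (b) gives $\delta=(r\sqrt{d/p})^\beta$. Otherwise, bound (c) gives $\delta=d^{(m-\gamma)/2}r^\beta$.

*Wavelet basis.* Take $U=rQ\,\mathrm{diag}(1/t_i)$, $a_i=t_i\lambda_i/r$ and $s=d$. We have $\|Q_i\|_1\le\sqrt{2d/i}$ and $\|Q_i\|_\infty\le\sqrt{2i/d}$. The first bound gives $\|U\|_{1\to1}\le r\sqrt{2d/p}$. The second gives
$$|U_{ji}|\le r\sqrt{2p/d}\,\min\{i/p,\ (i/p)^{(1-\omega)/2}\}.$$
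Each row of $Q$ has at most one nonzero entry in each of the index ranges $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$. Summing the geometric series gives $\|U\|_{\infty\to\infty}\le Cr\sqrt{p/d}$. Bound (a) then gives $\delta=d^{(m-\gamma)/2}(r/\sqrt p)^\beta$.

**Step 3. Choice of $p$.** If $\delta\ge1$, any network class will do, because the risk of (1) is at most $4$. Suppose $\delta<1$. We always have $\delta\ge e^{-Cp}$. In the last two cases $m>\gamma$, so $\delta<1$ also forces $d\le e^{Cp}$.

Consequently, $s$, $\|U\|_{1\to1}$ and $\|U^{-1}\|_{2\to2}$ are at most $e^{Cp}$ in every case. By (8), we may take $K=\lceil e^{H+C_1p}\rceil$ and $B=K^C$, neither of which depends on $Q$.

Choose $p$ so that $H+C_2p=\log n$. For a large enough constant $C_2$, this gives $K/n\le e^{-p}\delta^2$. Under Assumption 2, we have $p_n-C_2/\theta\le p\le p_n$. Under Assumption 3, we have $p=p_n/C_2$. In both cases, $p\asymp p_n$ and $r\asymp r_n$.

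In the last two cases, $d=s\le K\le n$. For $Q=I$, the approximating network uses only the first $K\le n$ coordinates, by the end of Appendix A. Appendix B then applies to the restricted class with $\min(d,n)$ in place of $d$. The logarithm in Theorem 2 is thus $O(\log n)$, which is at most $e^p$ for large $n$. The risk is $O(\delta^2)$, which proves all the upper bounds.

### D.2 Lower bounds

Let $p=\lceil p_n\rceil$. Under Assumption 2,
$$\sum_{i\le p}\log(\lambda_i/r_n)=p\log\mu+\theta\big(pp_n-p(p+1)/2\big)\ge\log n-Cp.$$
Under Assumption 3, the same lower bound holds because $\lambda_i/r_n\ge\rho2^{-\omega}$ for $i\le p$, and $\log n\le p$. For a small constant $c$, the choice $h=cr_n$ therefore gives
$$\prod_{i\le p}(\lambda_i/h)\ge e^{7p}n/\sigma^2.$$
To apply Theorem 3, it suffices to find $\mathcal C$ with $\operatorname{vol}_p(\Sigma^{1/2}\mathcal C)\ge\prod_{i\le p}(\lambda_i/h)$.

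**Coordinate basis.** Take $\mathcal C=[-1/h,1/h]^p\times\{0\}$. Then $A_\infty=1/h$ and $A_1=p/h$, which gives the lower bound in Theorem 4.

**Wavelet and cosine bases.** Let $k$ be the power of two with $p\le k<2p$. Since $d'>d/2\ge p_n$, we have $k\le d'$. Split $[d']$ into $k$ consecutive blocks of length $b=d'/k$. Let the columns of $E\in\mathbb R^{d\times k}$ be their indicators, normalized in $\ell_2$.

For $i\le k$, we have $E^\top Q_i=\kappa_io_i$, where $o_1,\dots,o_k$ are orthonormal and $\kappa_i\ge2/\pi$. For wavelets, this holds with $\kappa_i=1$, because $Q_i$ is constant on the blocks. For cosines, summing over each block shows that $o_i$ is the $i$-th cosine vector of length $k$, that $\kappa_1=1$, and that
$$\kappa_i=\frac{\sin(\pi(i-1)/(2k))}{b\sin(\pi(i-1)/(2kb))}\ge\frac2\pi\qquad(2\le i\le k).$$

Take
$$\mathcal C=h^{-1}E\big([-1,1]^k\cap\operatorname{span}(o_1,\dots,o_p)\big).$$
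Vaaler's theorem (1979) states that every $p$-dimensional central section of $[-1,1]^k$ has volume at least $2^p$. The orthogonal projection of $\Sigma^{1/2}Eo_i$ onto $\operatorname{span}(Q_1,\dots,Q_p)$ is $\lambda_i\kappa_iQ_i$. Projections do not increase volume, so
$$\operatorname{vol}_p(\Sigma^{1/2}\mathcal C)\ge\prod_{i\le p}(2\kappa_i\lambda_i/h)\ge\prod_{i\le p}(\lambda_i/h).$$
Here $A_\infty\le\sqrt{k/d'}/h$ and $A_1\le\sqrt{kd'}/h$. Hence $A_\infty^{-2m}A_1^{-2\gamma}\gtrsim\psi_n$, which completes part 1 of Theorem 5.

**Random basis.** Each row of $Q$ is uniform on the unit sphere. By concentration on the sphere and a union bound, with probability at least $1-1/d$,
$$\tau:=\max_j\sum_{i\le p}Q_{ji}^2\le C(p+\log d)/d.$$
Fix such a $Q$, and let
$$\mathcal C=\Big\{w=h^{-1}\sum_{i\le p}u_iQ_i:\ u\in[-1,1]^p,\ \|w\|_\infty\le h^{-1}\sqrt{2\tau\log(4d)}\Big\}.$$
By Hoeffding's inequality and a union bound, the last constraint holds on at least half of $[-1,1]^p$. The volume condition follows. Finally, $A_\infty\le C\sqrt{p/d}\,(\log d)/h$ and $A_1\le\sqrt{pd}/h$. Theorem 3 gives part 3. ∎

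### D.3 Proof of Corollary 1

Under Assumption 3, $\psi_n=(d^\kappa/\log n)^{\beta(2\omega+1)}$. Since $\kappa<1$, sample sizes with $\log n=\Theta(d^\kappa)$ are moderate for large $d$.

At $n=\lfloor e^{d^\kappa}\rfloor$, Theorem 5 gives $\mathcal R_n(\Sigma)\ge c$ for the wavelet and cosine bases. The risk is nonincreasing in $n$, so $n^*>e^{d^\kappa}$ whenever $\epsilon^2<c$. The upper bounds in Theorem 5 give $\mathcal R_n(\Sigma)\le\epsilon^2$ when $\log n$ is a large enough multiple of $d^\kappa$.

For $Q=I$, Theorem 4 provides a fixed $n$ with $\mathcal R_n(\Sigma)\le\epsilon^2$ for all $d\ge2\log n$. ∎
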